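\documentclass[11pt, oneside]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}

\title{A short proof of convergence rates for a truncated Newton solver \\
for nonlinear parameter-dependent equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained analysis of the rate of convergence of the truncated Newton solver of Giraldi and Nouy, in which the residual, its differential, the linear solve and the update are all inexact. As in their theorem, the residual is continuously differentiable and the iterates are assumed to converge to a nondegenerate solution. The proof rests on one identity for the error before truncation. It inverts no operator, does not estimate the increment, and uses no result on inexact Newton methods. Their superlinear rate is obtained under their tolerances with no additional assumption. Their quadratic rate is false as stated, as we show by a scalar example. Under their tolerances, we prove that this rate holds if and only if the linearization error is of second order along the iterates, and in particular whenever the differential is Lipschitz continuous at the solution.
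\end{abstract}

\section{Introduction}
\label{sec:introduction}

The aim of this note is to simplify the convergence analysis of a low-rank solver for the equations
\begin{equation}
  \label{eq:problem}
  R(u(\xi);\xi) = 0, \quad \xi\in\Xi,
\end{equation}
where $\Xi$ is a finite set of parameter values and $u(\xi)\in\bR^N$. In~\cite{Giraldi2017}, Giraldi and Nouy apply Newton's method to all these equations at once. They replace the residual and its differential by low-rank approximations, solve the resulting linear system approximately, and truncate the new iterate. Their main theorem~\cite[Th.~5.1]{Giraldi2017} concerns a convergent sequence of iterates. It gives a first set of tolerances on these four errors for superlinear convergence, and a second one for convergence with order at least $2$.

The proof in~\cite{Giraldi2017} is a reduction. It successively bounds the inverse of the approximate differential, the increment, and the residual of the step in the exact Newton equation. The rates are then taken from a theorem of Dembo, Eisenstat and Steihaug~\cite[Th.~3.3]{Dembo1982}. C\u{a}tina\c{s}~\cite{Catinas2001} also treats perturbed linear systems by a reduction to~\cite{Dembo1982}. One-step error bounds for perturbed Newton iterations are given by Kelley~\cite[Th.~5.4.1]{Kelley1995} and Tisseur~\cite{Tisseur2001}, and recently for optimization problems in~\cite[Th.~2.3]{Brisebarre2026}. These are the closest results to our estimate~\eqref{eq:estimate}. They work with the inverse of the perturbed differential and assume a Lipschitz continuous differential, so that they do not cover the superlinear rate for a residual which is only continuously differentiable.

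Here, we apply the \emph{approximate} differential to the error \emph{before truncation}. The result is the linearization error plus three terms which the tolerances control directly, and both rates follow from the triangle and mean value inequalities. The ingredients are classical. Writing the Newton equation in terms of the error is the usual argument for Newton and semismooth Newton methods (see e.g.~\cite{Qi1993} and~\cite[Sec.~14.1]{Clason2020}). Using a lower bound which is stable under perturbations, in place of an inverse, is the linear case of the approach by strong subregularity~\cite{Cibulka2018}. Our contribution is to combine them so that the three intermediate bounds of~\cite{Giraldi2017} and the theorem of~\cite{Dembo1982} all become unnecessary.

One correction to the statement is unavoidable. In~\cite[Th.~5.1]{Giraldi2017} (we always refer to the arXiv version), Lipschitz continuity is required of the residual, whereas order $2$ in~\cite[Th.~3.3]{Dembo1982} requires it of the differential at the solution. \emph{With the printed hypotheses, the quadratic assertion is false.} We prove the superlinear assertion as printed, and we prove the quadratic assertion under a condition which is necessary as well as sufficient. If the Lipschitz hypothesis of~\cite{Giraldi2017} is read as bearing on the differential, then our result contains the whole theorem.
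\bigskip

The note proceeds in three steps. In Section~\ref{sec:solver}, we recall the solver and the assumptions of~\cite{Giraldi2017}. In Section~\ref{sec:rates}, we state and prove the rates. In Section~\ref{sec:examples}, two examples clarify the role of the Lipschitz conditions.

\section{Truncated Newton solver}
\label{sec:solver}

We keep the notation of~\cite{Giraldi2017}. The space $V=(\bR^N)^\Xi$ carries the Euclidean norm $\norm{v}^2=\sum_{\xi\in\Xi}\norm{v(\xi)}^2$, and linear maps carry the operator norm. With $\cR(v)=(R(v(\xi);\xi))_{\xi\in\Xi}$, Problem~\eqref{eq:problem} reads $\cR(u)=0$. One iteration of the solver is
\begin{align}
  \widetilde\cR'(u^k)\Delta u^k &= -\widetilde\cR(u^k)+\widetilde r^k, \label{eq:solve}\\
  u^{k+1} &= u^k+\Delta u^k+e^k. \label{eq:update}
\end{align}
Here $\widetilde r^k$ is the residual left by the linear solver and $e^k$ is the truncation error. The vector $\widetilde\cR(u^k)$ and the linear map $\widetilde\cR'(u^k)$ approximate the residual and its differential, with
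\begin{equation}
  \label{eq:rho}
  \norm{\widetilde\cR(u^k)-\cR(u^k)}\le\rho_k
  \quad\text{and}\quad
  \norm{\widetilde\cR'(u^k)-\cR'(u^k)}\le\rho_k'.
\end{equation}
The two sets of tolerances are
\begin{align}
  \rho_k+\norm{e^k}+\norm{\widetilde r^k} &= o(\norm{\cR(u^k)}), & \rho_k' &= o(1), \tag{T1}\label{eq:T1}\\
  \rho_k+\norm{e^k}+\norm{\widetilde r^k} &= O(\norm{\cR(u^k)}^2), & \rho_k' &= O(\norm{\cR(u^k)}). \tag{T2}\label{eq:T2}
\end{align}
The notation $a_k=o(b_k)$ (resp.\ $a_k=O(b_k)$) means that for every (resp.\ some) $c>0$, we have $a_k\le c\,b_k$ for all large $k$. In particular, $b_k$ may vanish.

The standing assumptions of~\cite{Giraldi2017} are that
\begin{itemize}
\item[(A1)] $\cR$ has exactly one zero $u$,
\item[(A2)] $\cR$ is of class $C^1$,
\item[(A3)] $\cR'(u)$ is nonsingular.
\end{itemize}
We denote the error and the linearization error at iteration $k$ by
\begin{equation*}
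  d^k=u^k-u \quad\text{and}\quad \tau^k=\cR'(u^k)d^k-\cR(u^k).
\end{equation*}
The convergence is \emph{superlinear} if $\norm{d^{k+1}}=o(\norm{d^k})$, and \emph{of order at least $2$} if $\norm{d^{k+1}}=O(\norm{d^k}^2)$.

In addition to (A1)--(A3), \cite[Th.~5.1]{Giraldi2017} assumes that $u^k\to u$, that the maps $R(\cdot;\xi)$ have a common global Lipschitz constant $C$, and that $\alpha\norm{v}\le\norm{\cR'(u^k)v}\le\beta\norm{v}$ for all $v$ and all large $k$, with positive constants $\alpha,\beta$. It asserts superlinear convergence under~\eqref{eq:T1} and order at least $2$ under~\eqref{eq:T2}. The following condition, Lipschitz continuity of the differential at the solution, is not among its hypotheses:
\begin{itemize}
\item[(A4)] there exists $L$ such that $\norm{\cR'(v)-\cR'(u)}\le L\norm{v-u}$ for all $v$ near $u$.
\end{itemize}
Since $\Xi$ is finite and $\cR'(v)$ is block diagonal, (A4) holds as soon as each $R'(\cdot;\xi)$ is locally Lipschitz continuous.

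\section{Rates of convergence}
\label{sec:rates}

\begin{theorem}\label{th:rates}
Let $(u^k)_{k\ge0}$ satisfy~\eqref{eq:solve}--\eqref{eq:rho}, and suppose that
\begin{itemize}
\item $\cR$ is of class $C^1$ and $u^k$ converges to a zero $u$ of $\cR$,
\item there exists $\alpha>0$ such that $\norm{\cR'(u^k)v}\ge\alpha\norm{v}$ for all $v\in V$ and all large $k$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(i)] Under~\eqref{eq:T1}, the convergence is superlinear.
\item[(ii)] Under~\eqref{eq:T2}, the convergence is of order at least $2$ if and only if $\norm{\tau^k}=O(\norm{d^k}^2)$. This is the case whenever (A4) holds.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\cR$ is differentiable at its zero $u$, we have $\norm{\cR(u^k)}=O(\norm{d^k})$. The tolerances therefore hold with $\norm{d^k}$ in place of $\norm{\cR(u^k)}$, and $\rho_k'\to0$ in both cases.

By~\eqref{eq:update}, the error before truncation is $d^k+\Delta u^k=d^{k+1}-e^k$. Adding $\widetilde\cR'(u^k)d^k$ to both sides of~\eqref{eq:solve} gives
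\begin{equation}
  \label{eq:identity}
  \widetilde\cR'(u^k)(d^{k+1}-e^k)=\widetilde\cR'(u^k)d^k-\widetilde\cR(u^k)+\widetilde r^k .
\end{equation}
By~\eqref{eq:rho}, the right-hand side is within distance $\eta_k:=\rho_k'\norm{d^k}+\rho_k+\norm{\widetilde r^k}$ of $\tau^k$. For large $k$, we have $\norm{\widetilde\cR'(u^k)v}\ge(\alpha-\rho_k')\norm{v}\ge\frac{\alpha}{2}\norm{v}$ for all $v$, so that
\begin{equation}
  \label{eq:estimate}
  \norm{d^{k+1}}\le\norm{e^k}+\frac{2}{\alpha}\left(\eta_k+\norm{\tau^k}\right).
\end{equation}
Also, the mean value inequality for $v\mapsto\cR'(u^k)v-\cR(v)$ on the segment $[u,u^k]$ gives
\begin{equation*}
  \norm{\tau^k}\le\omega_k\norm{d^k},\quad\text{where}\quad
  \omega_k=\max_{v\in[u,u^k]}\norm{\cR'(u^k)-\cR'(v)}.
\end{equation*}

(i) The continuity of $\cR'$ at $u$ implies $\omega_k\to0$. Under~\eqref{eq:T1}, the three terms $\norm{e^k}$, $\eta_k$ and $\norm{\tau^k}$ in~\eqref{eq:estimate} are thus $o(\norm{d^k})$.

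(ii) Under~\eqref{eq:T2}, $\norm{e^k}$ and $\eta_k$ are $O(\norm{d^k}^2)$. If $\norm{\tau^k}$ is $O(\norm{d^k}^2)$, then so is $\norm{d^{k+1}}$ by~\eqref{eq:estimate}. This applies under (A4), which gives $\omega_k\le2L\norm{d^k}$ for large $k$. The converse holds because~\eqref{eq:identity} yields $\norm{\tau^k}\le\norm{\widetilde\cR'(u^k)}(\norm{d^{k+1}}+\norm{e^k})+\eta_k$, where $\widetilde\cR'(u^k)$ converges to $\cR'(u)$ and is therefore bounded.
\end{proof}

\begin{remark}
The two itemized hypotheses of Theorem~\ref{th:rates} are among those of~\cite[Th.~5.1]{Giraldi2017}. The uniqueness of the zero and the constants $C$ and $\beta$ are not needed. Hence (i) contains the superlinear assertion of that theorem, and (ii) gives its quadratic assertion for every sequence for which that assertion is true.
\end{remark}

\begin{remark}
The simplification comes from the choice of the left-hand side in~\eqref{eq:identity}. The proof in~\cite{Giraldi2017} applies the exact differential to the full step $\Delta u^k+e^k$. This creates the term $(\cR'(u^k)-\widetilde\cR'(u^k))\Delta u^k$, which calls for a bound on $\Delta u^k$, and hence on $\widetilde\cR'(u^k)^{-1}$. The outcome is a bound on a residual, which~\cite{Dembo1982} must still convert into a bound on the error. In~\eqref{eq:identity}, the perturbation of the differential acts on $d^k$, the very quantity in which the rates are expressed.
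\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Scalar equation with a Lipschitz continuous residual}
\label{sec:counterexample}

We show here that the printed hypotheses of~\cite[Th.~5.1]{Giraldi2017} do not imply order $2$. The loss of order of Newton's method for a H\"older continuous derivative is a classical phenomenon (see e.g.~\cite{Keller1970}), and the function below is a variant of the textbook example $x/\sqrt{1+x^2}$~\cite[Sec.~1.2.4]{Nesterov2004}.

Let $N=1$, let $\Xi$ be a single point, and fix $0<p<1$. We set
\begin{equation*}
  \cR(v)=f\left(v-\tfrac12\right),\quad\text{with}\quad f(x)=\frac{x}{(1+|x|^p)^{1/p}}.
\end{equation*}
Differentiating for $x\ne0$, and using the difference quotient at $x=0$, we find
\begin{equation*}
  f'(x)=(1+|x|^p)^{-1-1/p}\in(0,1],\quad x\in\bR.
\end{equation*}
Thus (A1)--(A3) hold with $u=\frac12$, and $\cR$ is globally Lipschitz continuous with $C=1$.

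We start from $u^0=0$, as in~\cite{Giraldi2017}, and take exact Newton steps. Then $\rho_k$, $\rho_k'$, $e^k$ and $\widetilde r^k$ vanish, so that~\eqref{eq:T2} holds. The errors satisfy
\begin{equation*}
  d^{k+1}=d^k-\frac{f(d^k)}{f'(d^k)}=d^k-d^k(1+|d^k|^p)=-|d^k|^p\,d^k,
\end{equation*}
and therefore $|d^k|=2^{-(1+p)^k}$. The iterates converge to $u$, and the bounds on $\cR'(u^k)$ hold with $\alpha=2^{-1-1/p}$ and $\beta=1$. All the hypotheses of~\cite[Th.~5.1]{Giraldi2017} are satisfied, but
\begin{equation*}
  \frac{|d^{k+1}|}{|d^k|^2}=|d^k|^{p-1}\longrightarrow\infty .
\end{equation*}
The order is exactly $1+p<2$, and the formula for $|d^k|$ shows that the same is true of the order in the root sense. Since $p$ can be arbitrarily small, the printed hypotheses guarantee no order greater than $1$.

\subsection{Diffusion equation with a cubic reaction term}
\label{sec:cubic}

We now turn to the problem on which quadratic convergence is observed in~\cite[Sec.~6.1]{Giraldi2017}, namely $-\Delta u+\frac{\xi}{3}u^3=1$ on $\Omega=(0,1)^2$, with $\xi\ge0$ and homogeneous Dirichlet conditions. Let $(\varphi_i)_{i=1}^N$ be a basis of a finite element subspace of $H^1_0(\Omega)$, and write $v_h=\sum_i v_i\varphi_i$ for $v\in\bR^N$. The Galerkin residual
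\begin{equation*}
  R_i(v;\xi)=\int_\Omega\Big(\varphi_i-\nabla v_h\cdot\nabla\varphi_i-\frac{\xi}{3}v_h^3\varphi_i\Big)\,\rmd x
\end{equation*}
is a polynomial in $v$, so that (A2) and (A4) hold. If $\alpha>0$ is the smallest eigenvalue of the stiffness matrix, then
\begin{equation*}
  -w^TR'(v;\xi)w=\int_\Omega\big(|\nabla w_h|^2+\xi v_h^2w_h^2\big)\,\rmd x\ge\alpha\norm{w}^2,\quad v,w\in\bR^N,
\end{equation*}
and the Cauchy--Schwarz inequality gives the lower bound required in Theorem~\ref{th:rates}. Consequently, any sequence of iterates which converges to the solution and satisfies~\eqref{eq:T2} has order at least $2$.

Note that for $\xi>0$ and $v\ne0$, the function $t\mapsto v^TR(tv;\xi)$ is a polynomial of degree $3$. This residual is therefore not globally Lipschitz continuous: it satisfies (A4), but not the Lipschitz hypothesis printed in~\cite{Giraldi2017}.

\section{Conclusion}
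\label{sec:conclusion}

For a continuously differentiable residual and iterates converging to a nondegenerate solution, the rates of the truncated Newton solver follow from the single identity~\eqref{eq:identity}. The tolerances~\eqref{eq:T1} give superlinear convergence, as stated by Giraldi and Nouy. The tolerances~\eqref{eq:T2} give order at least $2$ exactly when the linearization error is of second order along the iterates. Lipschitz continuity of the differential at the solution guarantees this property, whereas Lipschitz continuity of the residual does not.

\end{document}
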